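\documentclass[12pt,oneside]{article}
\usepackage{amssymb,amsmath}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\oO}{\overline{\Omega}}
\newcommand{\half}{\tfrac12}

\begin{document}

\title{{\bf Extremal convolution factors of singular Riesz measures on symmetric cones}\\
{\small (Running title: \textbf{Factors of singular Riesz measures})}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\rule{\textwidth}{0.4pt}

{\small {\bf Abstract} We decompose singular Wishart matrices with $k$ degrees of freedom into two independent terms which depart from Wishart matrices in about $k^2/4$ directions, when the size of the matrices allows it, and we show that no decomposition does better. More generally, on an irreducible symmetric cone of rank $r$ and Peirce constant $d$, consider the Riesz measures $R_s$ with $s_i=kd/2$ for $i>l$, where $k+l<r$. Their factorizations into measures of ranks $a$ and $b$ come from subalgebras of rank at most $\min(r,l+ab)$. For $a,b\geq1$ we construct examples attaining this bound, except for real symmetric matrices with $a$ and $b$ both odd and at least $3$. When $a=b\geq2$, $da$ is even, $r>2a$ and $r\geq a^2$, we obtain a factorization of the Wishart measure into only two indecomposable measures.}

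\noindent\rule{\textwidth}{0.4pt}

\section{Introduction}

The Riesz measures $R_s$ of a symmetric cone, whose parameters were determined by Gindikin (\cite{Gi}), include the measures $W_k$ that generate the Wishart distributions with $k$ degrees of freedom. Hassairi and Lajmi (\cite{HL}) write each of them as a convolution of explicit blocks; other descriptions are due to Ishi (\cite{Is}) and to Graczyk and Ishi (\cite{GI}). A block of rank $k$ is built from a measure on a subalgebra of rank $k$ and from Lebesgue measure in the remaining directions, which become Gaussian after exponential tilting. We ask how far this description extends to arbitrary convolution factors, and how large the subalgebra has to be. We call the smallest possible rank of this subalgebra the \emph{core rank} of the factorization. L\'evy (\cite{Le}) showed that $W_1$ is indecomposable (see also \cite{Sh,PR}). For $k\geq2$ the usual splitting of $W_k$ into Wishart measures, which underlies the thinning of sample covariance matrices (\cite{DN}), has core rank $0$. Gindikin's theorem supplies further factorizations, all of core rank at most $k$. This suggests that rank $k$ might always be enough.

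We show that it is not, and we find the right size. Suppose that $s_i=kd/2$ for $i>l$, with $k+l<r$; the singular Wishart measures are the case $l=0$. After a translation, any two factors of $R_s$ have ranks $a$ and $b$ with $a+b=k$, and the core rank is at most $l+ab$ (Theorem \ref{upper}). Our main construction (Theorem \ref{example}) pairs a Gaussian matrix conditioned on $a$ complex linear constraints with a Gaussian matrix weighted by a mixed discriminant. It shows that for $a,b\geq1$ the largest core rank in this class of measures is exactly $\min(r,l+ab)$ (Theorem \ref{main}). There is one exception, which we do not settle: for real symmetric matrices with $a,b$ both odd and at least $3$, our lower bound may fall short by $\min(a,b)$. For $W_k$ with $r$ large the largest core rank is thus $\lfloor k^2/4\rfloor$, with an uncertainty of one unit in the real case when $k=6,10,14,\dots$ Finally, if $k=2a\geq4$, $da$ is even, $r>k$ and $r\geq a^2$, both extremal factors are indecomposable (Theorem \ref{prime}). The measure $W_k$ is then a convolution of $k$ indecomposable measures and also of two.

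Several of our tools are adapted from earlier work. The basic Gaussian integral is that of \cite{HL}. Additivity of ranks is used by Letac and Massam (\cite{LM}) when one factor is invariant; our general argument is in the manner of Terracini's lemma. Proposition \ref{alg} ii) is a form of the conformal covariance at the discrete Wallach points (\cite{FK}, Ch.~XIII), and Proposition \ref{alg} iii) rests on the classical presentation of the cohomology of a Grassmannian. The use of a Riccati equation along flat leaves comes from the cylinder theorems of differential geometry (\cite{HN,Fe}). The weight in our construction is a variant of volume-rescaled sampling (\cite{DWH}), and the unitary integral in the last proof is the fermionic case of superbosonization (\cite{LSZ}).

\section{Preliminaries}

We first fix the notation and recall the facts that we take from Faraut and Kor\'anyi (\cite{FK}) and from \cite{HL}. We then prove two propositions that turn questions about factors into differential equations.

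Let $V$ be a simple Euclidean Jordan algebra with unit $e$, rank $r\geq2$, Peirce constant $d$ and scalar product $\langle x,y\rangle=\tr(xy)$. We write $L(x)$ for multiplication by $x$, $P(x)$ for the quadratic representation, $\Omega$ for the symmetric cone, $G$ for the identity component of its automorphism group and $\mathfrak g$ for the Lie algebra of $G$. The notation $x\leq y$ means $y-x\in\oO$. The group $G$ preserves the rank, and $\cO_k$ denotes the manifold of the elements of $\oO$ of rank $k$. The \emph{support} of an element is the sum of the spectral idempotents of its nonzero eigenvalues. If $r\geq4$, then $V$ is an algebra $\mathrm{Herm}_r(\mathbb K)$ of Hermitian matrices over $\mathbb K=\mathbb R,\mathbb C$ or $\mathbb H$, and $d=\dim_{\mathbb R}\mathbb K$.

For an idempotent $c$, let $w=w_1+w_{12}+w_0$ be the Peirce decomposition along $V(c,1)\oplus V(c,\half)\oplus V(c,0)$, and let $\Omega_c$ and $\det_c$ be the cone and the determinant of $V(c,1)$. The projection $P(c)$ onto $V(c,1)$ does not increase the rank. If $x\in V(c,1)$ and $y\in V(c,0)$, then $L(x)$ and $L(y)$ commute. On $V(c,\half)$ the operator $2L(x)$ has trace $d(r-\rk c)\tr x$, and it has inverse $2L(x^{-1})$ when $x$ is invertible in $V(c,1)$.

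Fix such an invertible $x$. For $v\in V(c,\half)$, let $X_v=2z\,\square\, c\in\mathfrak g$, with $z=2x^{-1}v$, be the generator of the Frobenius transformation (\cite{FK}, Lemma VI.3.1). It maps $V(c,\half)$ into $V(c,0)$, it vanishes on $V(c,0)$, and
\begin{equation}\label{frob}
X_vx=v,\qquad \langle y,X_vv'\rangle=4\langle v,L(y)L(x^{-1})v'\rangle
\end{equation}
for $y\in V(c,0)$ and $v'\in V(c,\half)$. Hence $\exp(-X_v)(x+v+w_0)=x+w_0-\half X_vv$. It follows that an element $w$ with $w_1$ invertible has rank at least $\rk c$, with equality if and only if
\begin{equation}\label{rank}
\langle y,w_0\rangle=2\langle w_{12},L(y)L(w_1^{-1})w_{12}\rangle\quad\text{for all }y\in V(c,0).
\end{equation}
For $\theta\in\Omega$, the Schur complement $\theta^c=\theta_1-P(\theta_{12})\theta_0^{-1}$ lies in $\Omega_c$, and (\cite{MN})
\begin{equation}\label{schur}
P(c)\theta^{-1}=(\theta^c)^{-1},\qquad \det\theta={\det}_c(\theta^c)\,{\det}_{e-c}(\theta_0).
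\end{equation}

We fix a Jordan frame $(c_i)$ and put $\sigma_l=c_1+\dots+c_l$, with $\sigma_0=0$. The principal minors are denoted by $\Delta_j$, and $\Delta_s=\Delta_1^{s_1-s_2}\cdots\Delta_r^{s_r}$. All measures are positive and nonzero. Our Laplace transform is $L_\mu(\theta)=\int e^{-\langle\theta,x\rangle}\mu(dx)$. By Gindikin's theorem, there is a measure $R_s$ with $L_{R_s}(\theta)=\Delta_s(\theta^{-1})$ on $\Omega$ exactly when $s$ belongs to the set $\Xi$ of the vectors
$$s_i=u_i+\tfrac d2\,\#\{j<i:\ u_j>0\},\qquad u\in[0,\infty)^r.$$
For an integer $k\geq0$, let $W_k$ be the Riesz measure with Laplace transform $(\det\theta)^{-kd/2}$. The next statement collects Proposition 3.1, Theorem 3.2 with its proof, and Theorem 3.4 of \cite{HL}.

\begin{theorem}\label{HLthm}
i) Let $c$ be an idempotent of rank $a$ and let $x\in\Omega_c$. The image of the measure $(2\pi)^{-a(r-a)d/2}dv$ on $V(c,\half)$ by $v\mapsto x+2v\sqrt x+(e-c)v^2$ is concentrated on $\cO_a$. Its Laplace transform is ${\det}_{e-c}(\theta_0)^{-ad/2}\exp(-\langle x,\theta^c\rangle)$.

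ii) If $s_i>(i-1)d/2$ for $i\leq k$ and $s_i=kd/2$ for $i>k$, then $R_s$ is an absolutely continuous measure on the manifold $\cO_k$.

iii) $R_{(0,\dots,0,s')}$, with $l$ zeros, is the Riesz measure $R_{s'}$ of the algebra $V(\sigma_l,0)$.
\end{theorem}

Let now $c$ be any idempotent, and let $\rho$ be a measure on the elements of $\oO_c$ of rank at most $a$, with $L_\rho$ finite on $\Omega_c$. The \emph{Gaussian extension} $E_a(\rho)$ is the measure on $V$ with Laplace transform
\begin{equation}\label{ext}
{\det}_{e-c}(\theta_0)^{-ad/2}\,L_\rho(\theta^c).
\end{equation}
This measure exists. For a Dirac mass at a point with support $c'$ of rank $j$, apply Theorem \ref{HLthm} i) in $V(c'+e-c,1)$ and convolve with the measure $W_{a-j}$ of $V(c,0)$. In general, integrate with respect to $\rho$.

For matrices, write $\rho$ as the image by $A_1\mapsto A_1A_1^*$ of a measure $\tilde\rho$ on $\mathbb K^{(\rk c)\times a}$. Then $E_a(\rho)$ is, up to a constant, the image of $\tilde\rho(dA_1)\,dA_0$ by $A\mapsto AA^*$, where $A_0$ consists of the other rows of $A$.

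We say that $\mu$ \emph{has rank $a$} if it is concentrated on $\cO_a$ and $L_\mu$ is finite on $\Omega$. We then put
$$F_\mu(w)=(\det w)^{-ad/2}L_\mu(w^{-1}),\qquad w\in\Omega.$$

\begin{proposition}\label{crit}
A measure $\mu$ of rank $a$ is a Gaussian extension $E_a(\rho)$ from $V(c,1)$ if and only if $F_\mu$ is a function of $P(c)w$. In that case the rank of
$$\nabla\log F_\mu(e)=\frac1{L_\mu(e)}\int xe^{-\tr x}\mu(dx)-\frac{ad}2\,e$$
is at most $\rk c$.
\end{proposition}

\begin{proof}
By (\ref{schur}), $F_\mu$ is a function of $P(c)w$ if and only if ${\det}_{e-c}(\theta_0)^{ad/2}L_\mu(\theta)$ is a function of $\theta^c$. This function must then be $\eta\mapsto L_\mu(\eta+e-c)$, which is the Laplace transform of the image $\rho$ of $e^{-\langle e-c,x\rangle}\mu(dx)$ by $P(c)$. Finally, the gradient of a function of $P(c)w$ lies in $V(c,1)$.
\end{proof}

Fix $l<r$ and put $V'=V(\sigma_l,0)$. Let $\Lambda$ be the quotient of the symmetric algebra of $V'$ by the ideal generated by the elements $p\otimes p$, where $p$ runs over the primitive idempotents of $V'$. Write $[x]$ for the class of $x\in V'$. The algebra $\Lambda$ is commutative and graded. The connected automorphism group of the cone of $V'$ acts on it by automorphisms, so its Lie algebra acts by derivations. Given an orthonormal basis $(e_\beta)$ of $V'$, we define
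$$D=\sum_\beta[e_\beta]\,\partial_{e_\beta}.$$
This is a derivation of the algebra of smooth functions from $\Omega$ to $\Lambda$.

\begin{proposition}\label{alg}
i) For $x\in V'$, we have $[x]^j=0$ if and only if $\rk x<j$.

ii) If $\mu$ has rank $a$, then $D^{a+1}F_\mu=0$.

iii) Let $F$ and $\tilde F$ be positive smooth functions with $D^{a+1}F=0$, $D^{b+1}\tilde F=0$ and $D(F\tilde F)=0$, and let $f=\log F$. Then $D^{j_1}f\cdots D^{j_n}f=0$ whenever $j_1,\dots,j_n\geq1$ and $j_1+\dots+j_n>ab$.
\end{proposition}

\begin{proof}
i) Let $x=\sum_{i\leq m}\lambda_ip_i$ be the spectral decomposition, with all $\lambda_i\neq0$. Then $[x]^{m+1}=0$ and $[x]^m=m!\prod\lambda_i[p_i]$. The determinant of $V'$ is affine in the direction of every primitive idempotent, so $\Lambda$ acts on it by differentiation. At the unit, $\partial_{p_1}\cdots\partial_{p_m}\det=1$. Hence $[x]^m\neq0$.

ii) We have $De^{-\langle x,w\rangle}=-[P(e-\sigma_l)x]\,e^{-\langle x,w\rangle}$. By i), $D^{a+1}$ therefore annihilates the Laplace transform of any measure of rank $a$. Let $c$ be an idempotent of rank $a$. At a fixed point $w$, the expression
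$$D^{a+1}\left({\det}_{e-c}(w_0)^{-ad/2}\,\phi(w^c)\right)$$
is a linear function of finitely many derivatives of $\phi$ at $w^c$. By Theorem \ref{HLthm} i), it vanishes for $\phi=e^{-\langle x,\cdot\rangle}$ and all $x$ in the open set $\Omega_c$. Its symbol is thus zero, and it vanishes for every smooth $\phi$.

If $x\in\cO_a$ has support $c$, then (\ref{schur}) shows that $(\det w)^{-ad/2}e^{-\langle x,w^{-1}\rangle}$ is a function of the above form, with $\phi(z)={\det}_c(z)^{-ad/2}e^{-\langle x,z^{-1}\rangle}$. It remains to integrate with respect to $\mu$.

iii) By i), $e^{tD}$ is a finite sum, and it is multiplicative. The polynomials
$$F^{-1}e^{tD}F=1+A_1t+\dots+A_at^a,\qquad \tilde F^{-1}e^{tD}\tilde F=1+B_1t+\dots+B_bt^b$$
therefore have product $1$. Consider $A_j$ and $B_j$ as indeterminates of degree $j$. This identity consists of $a+b$ homogeneous relations, of degrees $1,\dots,a+b$, whose only common complex zero is the origin. They form a regular sequence, and the quotient ring has Hilbert series
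$$\frac{(1-q)\cdots(1-q^{a+b})}{(1-q)\cdots(1-q^a)\,(1-q)\cdots(1-q^b)},$$
which is a polynomial of degree $ab$. Every homogeneous polynomial in the $A_j$ of degree greater than $ab$ thus vanishes. Since $\sum_{j\geq1}t^jD^jf/j!=\log(1+\sum A_jt^j)$, each $D^jf$ is such a polynomial of degree $j$, and the result follows.
\end{proof}

\section{Description of the factors}

From now on, $k\geq1$ and $l\geq0$ are integers and
\begin{equation}\label{hyp}
s\in\Xi,\qquad s_i=\frac{kd}2\ \text{ for } i>l,\qquad k+l<r.
\end{equation}
A measure is \emph{normalized} if its support contains $0$ and is contained in $\oO$. Riesz measures are normalized, since they are homogeneous under dilations.

Two elements $y,z$ of $\oO$ are \emph{disjoint} if no nonzero $p\in\oO$ satisfies both $p\leq y$ and $p\leq z$. In that case $\rk(y+z)=\rk y+\rk z$. Indeed, using $G$ we may assume that $y+z$ is an idempotent. Then $y=\sum\lambda_ip_i$ and $z=\sum(1-\lambda_i)p_i$ with orthogonal primitive idempotents $p_i$, and disjointness forces $\lambda_i\in\{0,1\}$.

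\begin{proposition}\label{ranks}
i) If $\mu\star\nu$ is normalized, then $\mu$ and $\nu$ are normalized after two opposite translations.

ii) Suppose that (\ref{hyp}) holds and that $R_s=\mu\star\nu$ with $\mu$ and $\nu$ normalized. Then $\mu\otimes\nu$-almost every pair is disjoint, and $\mu$ and $\nu$ have ranks $a$ and $b$ with $a+b=k$.
\end{proposition}

\begin{proof}
i) Choose $y_n$ and $z_n$ in the supports of $\mu$ and $\nu$ with $y_n+z_n\to0$. For fixed $y$ and $z$ in these supports, $-z\leq y_n\leq y+(y_n+z_n)$. So $(y_n)$ is bounded and has a limit point $y_*$. After translating $\mu$ by $-y_*$ and $\nu$ by $y_*$, both supports contain $0$. Each is then contained in the support of $\mu\star\nu$.

ii) We first prove disjointness when $\mu\star\nu$ is an absolutely continuous measure on $\cO_k$, for some $1\leq k<r$. Let $\mathcal A$ and $\mathcal B$ be the intersections with $\oO$ of the real Zariski closures of the two supports. The condition $\rk x\leq k$ is algebraic, so it holds on $\mathcal A+\mathcal B$. The sets $\mathcal A$ and $\mathcal B$ are semialgebraic, hence finite unions of smooth manifolds (\cite{BCR}, Section 2.9).

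By Sard's theorem, almost every pair $(y,z)$ has the following properties. The sum $x=y+z$ is in $\cO_k$, and addition, from the product of two of these manifolds to $\cO_k$, is a submersion at $(y,z)$. Let $c$ be the support of $x$. Suppose that $p\in\oO$ is nonzero, with $p\leq y$ and $p\leq z$. Then $p\in V(c,1)$, and $q=x^{-1}-(x+p)^{-1}$, computed in $V(c,1)$, is a nonzero element of $\oO_c$.

Move one of the points $y,z$ along a smooth curve in its manifold, keep the other fixed, and call the sum $x(t)$. We have $x(t)\leq x(t)+p\leq2x(t)$, so both $x(t)$ and $x(t)+p$ have rank $k$ for small $t$. Apply (\ref{rank}) to both, with $e-c$ as the element of $V(c,0)$, and subtract:
$$\left\langle x_{12}(t),\,L\left(x_1(t)^{-1}-(x_1(t)+p)^{-1}\right)x_{12}(t)\right\rangle=0.$$
Dividing by $t^2$ and letting $t\to0$ gives $\langle v,L(q)v\rangle=0$ for $v=x_{12}'(0)$. As $L(q)$ is positive semidefinite, $L(q)v=0$. Since addition is a submersion, these vectors $v$ span $V(c,\half)$. But the trace of $L(q)$ on this space is $\frac d2(r-k)\tr q>0$, a contradiction.

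Assume now (\ref{hyp}). By Theorem \ref{HLthm} ii), $R_s\star W_l$ is absolutely continuous on $\cO_{k+l}$, and $k+l<r$. The first case, applied to the pair $(R_s,W_l)$, shows that $R_s$ has rank $k$. Applied to the pair $(\mu,\nu\star W_l)$, it shows that $y$ and $z+x$ are disjoint for $\mu\otimes\nu\otimes W_l$-almost all $(y,z,x)$. Then $y$ and $z$ are disjoint too, and $\rk y+\rk z=k$ almost everywhere. By Fubini's theorem both ranks are almost everywhere constant.
\end{proof}

We call such a pair $(\mu,\nu)$ a factorization of \emph{type} $(a,b)$. Its \emph{core rank} is the least rank of an idempotent $c$ such that $\mu=E_a(\rho)$ and $\nu=E_b(\rho')$ for some measures $\rho,\rho'$ on $V(c,1)$. The bound on the core rank will come from the following theorem of Liouville type.

\begin{theorem}\label{liouville}
Let $N\geq0$ be an integer and let $f$ be a real function on $\Omega$ such that

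a) $f$ extends holomorphically to $\Omega+iV$;

b) for each $n\geq1$, the derivatives of order $n$ of $f\circ g$ at $e$ are bounded as $g$ runs over $G$;

c) $D^{j_1}f\cdots D^{j_n}f=0$ whenever $j_1,\dots,j_n\geq1$ and $j_1+\dots+j_n>N$.

\noindent Then $f$ is a function of $P(c)w$ for some idempotent $c\geq\sigma_l$ of rank at most $l+N$.
\end{theorem}

\begin{proof}
Put $\omega=P(e-\sigma_l)\nabla f$, so that $Df=[\omega]$, and let $m$ be the largest rank of $\omega$ on $\Omega$. By c), $m\leq N$. Every point of $\Omega$ can be written $ge$ with $g=\exp(X)P(x)$, where $X$ is a Frobenius generator relative to $\sigma_l$ and $x\in\Omega_{\sigma_l}+\Omega_{e-\sigma_l}$. Such a $g$ preserves $V'$, and $g^*$ preserves $V(\sigma_l,1)$. Replacing $f$ by $f\circ g$ therefore changes neither the hypotheses nor the conclusion, and we may assume that $M=\omega(e)$ has rank $m$.

Let $V_1,V_{12},V_0$ be the Peirce spaces of $V'$ relative to the support of $M$. Near $e$, the component $\omega_1$ is invertible and $\omega$ has rank exactly $m$. So (\ref{rank}), in the algebra $V'$, gives
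\begin{equation}\label{HJ}
\partial_yf=2\langle\omega_{12},L(y)L(\omega_1^{-1})\omega_{12}\rangle,\qquad y\in V_0 .
\end{equation}

\emph{Step 1: the derivatives of $f$ along $e+V_0$.} Differentiating (\ref{HJ}) once gives, near $e$,
$$|\partial_y\nabla f|\leq C|y|\,|\omega_{12}|\leq C|y|\,|\nabla f-\nabla f(e)|.$$
By Gronwall's lemma, $\nabla f$ is constant on $e+V_0$ near $e$. In particular $\omega_1=M$ and $\omega_{12}=0$ there. Let $H$ be the Hessian of $f$ on $V$ and put $H_0=H(e)$. Let $Q_y$ be the symmetric operator equal to $4L(y)L(M^{-1})$ on $V_{12}$ and to $0$ on the orthogonal complement of $V_{12}$. Differentiating (\ref{HJ}) twice at a point of $e+V_0$ gives $\partial_yH=HQ_yH$. Hence, for small $y\in V_0$,
\begin{equation}\label{ric}
H(e+y)=H_0(I-Q_yH_0)^{-1}.
\end{equation}
Define $\tau\in V_0$ by $\langle\tau,y\rangle=-\mathrm{Tr}(Q_yH_0)$.

\emph{Step 2: $m+\rk\tau\leq N$.} If $m=0$, then $\tau=0$, so we assume $m\geq1$. Let $(v_\beta)$ be an orthonormal basis of $V_{12}$, and let $S$ be the corresponding block of $H_0$. Let $\mathbf v$ be the column with entries $[v_\beta]$. Let $X_\beta=X_{v_\beta}$ be given by (\ref{frob}) in $V'$, with $x=M$, and put $\mathbf Q_{\beta\gamma}=[X_\beta v_\gamma]$. By (\ref{frob}), $\mathbf Q$ is the symmetric matrix $\sum[y_i]Q_{y_i}$, where $(y_i)$ is an orthonormal basis of $V_0$. Set
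$$q_1=[M],\qquad q_j=\mathbf v^TS(\mathbf QS)^{j-2}\mathbf v\quad(j\geq2).$$

Give the weights $2,1,0$ to $V_1,V_{12},V_0$. This defines a second grading of $\Lambda$, because it comes from the derivation $2L(c')$, where $c'$ is the support of $M$. Expand $D^jf(e)$, for $j\geq2$, in a basis adapted to the three spaces. The terms with at most one direction outside $V_0$ vanish by Step 1. All other terms have weight at least $2$, with equality exactly when two directions are in $V_{12}$ and the rest are in $V_0$. By (\ref{ric}), the terms of weight $2$ add up to $\binom j2(j-2)!\,q_j$. Also $Df(e)=q_1$ has weight $2$. Taking the component of weight $2n$ in c), we obtain
\begin{equation}\label{qq}
q_{j_1}\cdots q_{j_n}=0\quad\text{whenever } j_1+\dots+j_n>N.
\end{equation}

Consider the derivation $\delta=\sum_{\beta,\gamma}S_{\beta\gamma}[v_\beta]X_\gamma$ of $\Lambda$. It kills $[y]$ for $y\in V_0$, and it satisfies $\delta\mathbf v=\mathbf QS\mathbf v$. Consequently $\delta q_1=q_2$, and $\delta q_j=2q_{j+1}$ for $j\geq2$. Applying $X_\beta X_\gamma$ to $[M]^{m+1}=0$ gives
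$$m[M]^{m-1}[v_\beta][v_\gamma]=-[M]^m\mathbf Q_{\beta\gamma}.$$
Thus $\delta([M]^m)=[M]^m[\tau]$, and $\delta^n([M]^m)=[M]^m[\tau]^n$ for all $n$. The left side is a linear combination of products of the $q_j$ whose indices add up to $m+n$.

Take $n=\rk\tau$. The element $M+\tau$ has rank $m+n$, so Proposition \ref{alg} i) gives
$$\binom{m+n}m[M]^m[\tau]^n=[M+\tau]^{m+n}\neq0.$$
By (\ref{qq}), $m+n\leq N$.

\emph{Step 3: the remaining directions.} Let $c$ be the sum of $\sigma_l$ and the support of $M+\tau$. Its rank is at most $l+N$. Let $p$ be a primitive idempotent of $V(c,0)\subset V_0$, and put $U=V(p,1)\oplus V(p,\half)$. These spaces $U$ span $V(c,1)^\perp$, so it suffices to prove that $\partial_uf=0$ for all $u\in U$.

By a) and (\ref{ric}), the identity $H(e+tp)(I-tQ_pH_0)=H_0$ holds for $\mathrm{Re}\,t>-1$. Let $\lambda\neq0$ be an eigenvalue of $Q_pH_0$, with eigenvector $\xi$. If $\mathrm{Re}(1/\lambda)>-1$, the choice $t=1/\lambda$ gives $H_0\xi=0$, which is impossible. So every nonzero eigenvalue has negative real part. The sum of the eigenvalues is $-\langle\tau,p\rangle=0$. Therefore $Q_pH_0$ is nilpotent, and $H(e+tp)$ is a polynomial in $t$.

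The element $g_t=P(e-p+\sqrt{1+t}\,p)$ of $G$ sends $e$ to $e+tp$. It multiplies the three Peirce spaces of $p$ by $1+t$, $\sqrt{1+t}$ and $1$. Hence b) implies
\begin{equation}\label{decay}
\partial_u\partial_{u_1}\cdots\partial_{u_n}f(e+tp)=O(t^{-1/2})\quad(t\to+\infty)
\end{equation}
for $u\in U$, $n\geq0$ and $u_1,\dots,u_n\in V$. On the half-line $\{e+tp:\ t>-1\}$ the gradient is constant and the Hessian is polynomial. By (\ref{decay}), $\partial_uf$ and its first derivatives vanish there.

Suppose, for some $n\geq2$, that all derivatives of order less than $n$ of the functions $\partial_uf$, $u\in U$, vanish on this half-line. On $V_{12}$, the operator $2L(p)$ is the orthogonal projection onto $V_{12}\cap U$, and it commutes with $L(\omega_1^{-1})$. So for $y=p$, the right side of (\ref{HJ}) is a quadratic form in these functions, with smooth coefficients. The derivatives of $\partial_pf$ of order less than $2n$ thus vanish at $e+tp$ for small $t$, and for all $t>-1$ by analyticity.

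Since $n+1<2n$, the derivatives of $f$ of order $n+1$ are constant on the half-line. By (\ref{decay}), those involving a direction in $U$ are zero. By induction the whole Taylor series of $\partial_uf$ at $e$ vanishes, and $\partial_uf=0$.
\end{proof}

For an idempotent $c\geq\sigma_l$ of rank $n$, let $R_s^c$ be the Riesz measure of $V(c,1)$ with parameter $(s_1,\dots,s_n)$, relative to any Jordan frame that begins with $c_1,\dots,c_l$.

\begin{theorem}\label{upper}
Assume (\ref{hyp}) and let $a+b=k$. The factorizations of $R_s$ of type $(a,b)$ are exactly the pairs
$$\mu=E_a(\rho),\qquad\nu=E_b(\rho'),$$
where $c\geq\sigma_l$ is an idempotent of rank at most $l+ab$, the measures $\rho$ and $\rho'$ are concentrated on the elements of $\oO_c$ of rank at most $a$ and $b$ respectively, and $\rho\star\rho'=R_s^c$.
\end{theorem}

\begin{proof}
Let $(\mu,\nu)$ be of type $(a,b)$ and put $f=\log F_\mu$. We have
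$$F_\mu(w)F_\nu(w)=\Delta_{s-kd/2}(w),$$
which is a function of $P(\sigma_l)w$ and is therefore killed by $D$. Proposition \ref{alg} gives condition c) of Theorem \ref{liouville} with $N=ab$.

Inversion preserves the tube $\Omega+iV$, and the principal minors have no zero there (\cite{FK}, Ch.~X). So $F_\mu$ and $F_\nu$ are holomorphic on the tube and their product does not vanish. This gives a).

To check b), let $g\in G$ and $\theta=(ge)^{-1}=(g^*)^{-1}e$. Let $Y$ be the image by $g^{-1}$ of a random variable with law $e^{-\langle\theta,x\rangle}\mu(dx)/L_\mu(\theta)$. Then
$$f(gw)=\text{constant}-\frac{ad}2\log\det w+\log\mathbb E\,e^{\langle e-w^{-1},Y\rangle}.$$
As $L_\nu(\theta/2)\geq L_\nu(\theta)$, we have
$$\mathbb E\,e^{\tr Y/2}=\frac{L_\mu(\theta/2)}{L_\mu(\theta)}\leq\frac{L_{R_s}(\theta/2)}{L_{R_s}(\theta)}=2^{s_1+\dots+s_r}.$$
Since $Y\in\oO$, its moments and cumulants of each order are bounded independently of $g$. This gives b).

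Theorem \ref{liouville} now provides $c\geq\sigma_l$, of rank at most $l+ab$, such that $F_\mu$ is a function of $P(c)w$. The same then holds for $F_\nu$, and Proposition \ref{crit} gives $\rho$ and $\rho'$. By (\ref{schur}),
$$L_{R_s}(\theta)={\det}_{e-c}(\theta_0)^{-kd/2}L_{R_s^c}(\theta^c).$$
Comparing with (\ref{ext}), we see that $E_a(\rho)\star E_b(\rho')=R_s$ if and only if $\rho\star\rho'=R^c_s$.

Conversely, if this holds, the two extensions are concentrated on elements of $\oO$ of rank at most $a$ and $b$. Their supports contain $0$, because that of $R_s$ does. By Proposition \ref{ranks} the pair has type $(a,b)$.
\end{proof}

\begin{corollary}\label{matrices}
Let $Y$ and $Z$ be independent real symmetric random matrices of order $r$. Suppose that $Y+Z$ is Wishart with $k<r$ degrees of freedom and identity scale. After opposite translations and an orthogonal change of basis, $Y$ and $Z$ are distributed as $AA^T$ and $BB^T$, where $A$ is $r\times a$, $B$ is $r\times b$ and $a+b=k$. In each of $A$ and $B$, the entries in the rows of index greater than $ab$ are independent standard Gaussian variables, independent of the first $ab$ rows.
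\end{corollary}

\begin{proof}
Multiply the two laws by $e^{\tr x/2}$. Then apply Proposition \ref{ranks}, Theorem \ref{upper} with $l=0$, and the matrix description of $E_a$.
\end{proof}

\section{Construction of the extremal factors}

We begin with Wishart measures on matrix cones, and then pass to the general case. Let $V=\mathrm{Herm}_r(\mathbb K)$, let $a,b\geq1$ with $a+b<r$, and suppose that $db$ is even. There is then a matrix $J\in\mathbb K^{b\times b}$ with $J^*=-J$ and $J^2=-I$.

The map $B\mapsto BJ$ makes $\mathcal E=\mathbb K^{r\times b}$ a complex Hilbert space, with squared norm $\tr(BB^*)$. An element $w$ of $V$ acts on $\mathcal E$ by left multiplication as a Hermitian operator, with quadratic form $B\mapsto\langle w,BB^*\rangle$. Each eigenvalue of $w$ is repeated $db/2$ times, so the complex determinant of this operator is $(\det w)^{bd/2}$. For a complex subspace $\cS$ of $\mathcal E$, we write $w_\cS$ for its compression to $\cS$.

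Fix $\cS$ of complex dimension $a$. Let $\mathcal D$ be the mixed discriminant, that is, the symmetric $a$-linear form on the operators of $\cS$ with $\mathcal D(T,\dots,T)=\det T$. It is nonnegative on positive semidefinite operators (\cite{Ba}). We define two measures:

$\bullet$ $\mu_\cS$ is the image by $A=(\xi_1,\dots,\xi_a)\mapsto AA^*$ of the measure
$$(2/d)^a\,\pi^{-rad/2}\ \mathcal D\big((\xi_1\xi_1^*)_\cS,\dots,(\xi_a\xi_a^*)_\cS\big)\,dA\quad\text{on }\mathbb K^{r\times a};$$

$\bullet$ $\nu_\cS$ is the image by $B\mapsto BB^*$ of the measure $\pi^{-\dim_{\mathbb C}\cS^\perp}dB$ on $\cS^\perp$.

\begin{theorem}\label{example}
The pair $(\mu_\cS,\nu_\cS)$ is a factorization of $W_{a+b}$ of type $(a,b)$, with
$$F_{\mu_\cS}(w)=\det(w_\cS),\qquad F_{\nu_\cS}(w)=\frac1{\det(w_\cS)}.$$
For a suitable $\cS$, the matrix $\nabla\log F_{\mu_\cS}(e)$ has rank $\min(r,ab)$.
\end{theorem}

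\begin{proof}
For $\theta\in\Omega$, we have
$$\pi^{-rd/2}\int_{\mathbb K^r}\xi\xi^*\,e^{-\xi^*\theta\xi}d\xi=\frac d2\,(\det\theta)^{-d/2}\,\theta^{-1}.$$
Since $\mathcal D$ is multilinear, it follows that
$$L_{\mu_\cS}(\theta)=(\det\theta)^{-ad/2}\det\big((\theta^{-1})_\cS\big).$$
The complex Gaussian integral and Jacobi's identity for complementary minors give
$$L_{\nu_\cS}(\theta)=\frac1{\det(\theta_{\cS^\perp})}=\frac{(\det\theta)^{-bd/2}}{\det\big((\theta^{-1})_\cS\big)}.$$
Hence $\mu_\cS\star\nu_\cS=W_{a+b}$. Both measures are homogeneous and supported in $\oO$, so they are normalized. They are concentrated on matrices of rank at most $a$ and $b$, and Proposition \ref{ranks} shows that the type is $(a,b)$.

If $C_1,\dots,C_a$ is an orthonormal basis of $\cS$, then $\tr(w_\cS)=\langle w,\sum C_iC_i^*\rangle$. Thus
$$\nabla\log F_{\mu_\cS}(e)=C_1C_1^*+\dots+C_aC_a^*.$$
The range of this matrix is spanned by the columns of the elements of $\cS$, and its rank is at most $\min(r,ab)$. To obtain equality, take $\cS$ containing $a$ matrices whose $ab$ columns span a space of dimension $\min(r,ab)$.
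\end{proof}

We can now give the main result.

\begin{theorem}\label{main}
Let $V$ be a simple Euclidean Jordan algebra, and let $a,b\geq1$ and $l\geq0$ satisfy $k+l<r$, where $k=a+b$. Let $N$ be the largest core rank of a factorization of type $(a,b)$ of a Riesz measure satisfying (\ref{hyp}).

i) Unless $V=\mathrm{Herm}_r(\mathbb R)$ and $a,b$ are both odd and at least $3$, we have
$$N=\min(r,\,l+ab).$$
This value is attained for $s=(0,\dots,0,kd/2,\dots,kd/2)$, with $l$ zeros.

ii) In the excepted case, $\min(r,\,l+ab-\min(a,b))\leq N\leq\min(r,\,l+ab)$.
\end{theorem}

\begin{proof}
The upper bounds are given by Theorem \ref{upper}. For the lower bounds, Proposition \ref{crit} shows that it is enough to find a factorization for which $\nabla\log F_\mu(e)$ has the stated rank. We may exchange $a$ and $b$, since both the core rank and the rank of this gradient are unchanged when we exchange two factors of $W_k$.

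Let first $l=0$. If $b=1$, consider the parameters
$$s'=\Big(\underbrace{\tfrac{kd}2,\dots,\tfrac{kd}2}_{a},\tfrac{ad}2,\dots,\tfrac{ad}2\Big),\qquad s''=\Big(\underbrace{0,\dots,0}_{a},\tfrac d2,\dots,\tfrac d2\Big).$$
Both are in $\Xi$, and $W_k=R_{s'}\star R_{s''}$. For $\mu=R_{s'}$ we have $F_\mu=\Delta_a^{d/2}$, whose logarithmic gradient at $e$ is $\frac d2\sigma_a$, of rank $a$.

If $a,b\geq2$, then $r\geq5$ and $V$ is a matrix algebra. Theorem \ref{example} applies as soon as $da$ or $db$ is even. In the remaining case, $d=1$ and $a\leq b$ are odd. We then take the factorization of $W_{k-1}$ of type $(a,b-1)$ given by Theorem \ref{example}, and convolve its second factor with $W_1$. The gradient has rank $\min(r,ab-a)$.

For $l>0$, we carry out these constructions in $V'$, whose rank is $r-l>k$. By Theorem \ref{HLthm} iii) they factor $R_s$ for the $s$ given in i). By the formula in Proposition \ref{crit}, the gradient computed in $V$ is the one computed in $V'$ minus $\frac{ad}2\sigma_l$. Its rank therefore increases by $l$.
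\end{proof}

\begin{corollary}
For $2\leq k<r$, the largest core rank of a factorization of $W_k$ is $\min(r,\lfloor k^2/4\rfloor)$, except possibly for real symmetric matrices when $k\geq6$ and $k\equiv2\pmod4$. In that case it lies between $\min(r,k^2/4-1)$ and $\min(r,k^2/4)$.
\end{corollary}

\begin{proof}
Take $a=\lfloor k/2\rfloor$. In the excepted case take $a=k/2-1$, which is even.
\end{proof}

A measure is \emph{indecomposable} if, in each of its factorizations, exactly one factor is a multiple of a Dirac mass. Proposition \ref{ranks} contains L\'evy's theorem that $W_1$ is indecomposable. The extremal factors give indecomposable measures of higher rank.

Suppose that $r\geq ab$. Let $C_i$ be the $r\times b$ matrix whose $i$-th block of $b$ rows is $b^{-1/2}I_b$ and whose other rows are zero. Let $\cS_0$ be the complex span of $C_1,\dots,C_a$.

\begin{theorem}\label{prime}
Suppose that $2\leq a\leq b$, that $db$ is even, that $r>a+b$ and that $r\geq ab$. Then $\mu_{\cS_0}$ is indecomposable. If $a=b$, then $\nu_{\cS_0}$ is indecomposable as well, so that $W_{2a}$ is the convolution of two indecomposable measures.
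\end{theorem}

\begin{proof}
We write $\cS,\mu,\nu$ for $\cS_0,\mu_{\cS_0},\nu_{\cS_0}$, and we take $l=0$, so that $V'=V$. Let
$$\cW=\sum_\beta[e_\beta]\,(e_\beta)_\cS.$$
This is an $a\times a$ matrix with entries in $\Lambda\otimes\mathbb C$. We first show that, for a homogeneous polynomial $\phi$ of degree $ab$ on the complex $a\times a$ matrices,
\begin{equation}\label{boson}
\phi(\cW)=0\quad\Longrightarrow\quad\int_{U(a)}\phi(T)(\det T)^{-b}\,dT=0,
\end{equation}
where $dT$ is the Haar measure of the unitary group.

Every element of $\cS$ has the form $\sum C_j\gamma_j$ with $\gamma_j\in\mathbb RI+\mathbb RJ$. It follows that every orthonormal basis $(C_i')$ of $\cS$ satisfies $bC_i'^*C_j'=\delta_{ij}I_b$. So the matrices $bC_i'C_i'^*$ are orthogonal idempotents of rank $b$ with sum $\sigma_{ab}$. Let $\zeta$ be a Hermitian operator on $\cS$, with eigenvectors $C_i'$ and eigenvalues $\lambda_i$, and put $\hat\zeta=\sum\lambda_iC_i'C_i'^*$. Then
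$$\tr(\zeta\cW)=[\hat\zeta],\qquad \Delta_{ab}(\hat\zeta)=b^{-ab}(\det\zeta)^b.$$

The algebra $\Lambda$ acts by differentiation on $\Delta_{ab}$, which is affine in the direction of every primitive idempotent. For $\phi(T)=\tr(\zeta T)^{ab}$, the element $\phi(\cW)$ sends $\Delta_{ab}$ to the number $(ab)!\,b^{-ab}(\det\zeta)^b$. For the same $\phi$, the integral in (\ref{boson}) is a constant multiple of $(\det\zeta)^b$, by the invariance of $dT$. These powers span the homogeneous polynomials of degree $ab$. The integral is thus a fixed multiple of $\phi(\cW)\Delta_{ab}$ for all $\phi$, which proves (\ref{boson}).

Suppose now that $\mu=\mu'\star\mu''$, where neither factor is a multiple of a Dirac mass. We may assume that both are normalized. Apply Proposition \ref{ranks} to the factorizations $(\mu',\mu''\star\nu)$ and $(\mu'',\mu'\star\nu)$ of $W_{a+b}$. It shows that $\mu'$ and $\mu''$ have ranks $a',a''\geq1$, and that $\mu'\otimes\mu''$-almost every pair is disjoint. Hence $a'+a''=a$ and $F_\mu=F_{\mu'}F_{\mu''}$.

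By Theorem \ref{upper}, $F_{\mu'}$ is a function of $P(c)w$, where
$$\rk c\leq a'(a+b-a')=ab-(a-a')(b-a')<ab.$$
There is therefore a primitive idempotent $p\in V(c,0)$ with $\langle p,\sigma_{ab}\rangle>0$. The operator $\Pi=p_\cS$ is positive semidefinite and nonzero. Since $\partial_pF_{\mu'}=0$, we have
\begin{equation}\label{logder}
\partial_pF_{\mu''}(w)=F_{\mu''}(w)\,\tr\big(\Pi\,(w_\cS)^{-1}\big).
\end{equation}

Apply $e^{tD}$ to (\ref{logder}) at $w=e$. The last factor becomes $\sum_{j\geq0}(-t)^jm_j$, where $m_j=\tr(\Pi\cW^j)$. By Proposition \ref{alg} ii), the other two terms become polynomials in $t$ of degree at most $a''\leq a-1$, and the constant term of $e^{tD}F_{\mu''}$ is a positive number. So for $n\geq a$, the element $m_n$ is a combination of $m_{n-1},\dots,m_{n-a+1}$, with coefficients in $\Lambda$ that do not depend on $n$. The last column of the matrix $(m_{i+j-1})_{1\leq i,j\leq a}$ is then a combination of the others. Thus $\phi(\cW)=0$ for the polynomial
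$$\phi(T)=(\det T)^{b-a}\det\big(\tr(\Pi T^{i+j-1})\big)_{1\leq i,j\leq a},$$
which is homogeneous of degree $ab$.

On the other hand, let $T$ be unitary, with eigenvalues $t_i$ and orthonormal eigenvectors $\eta_i$. The Vandermonde formula gives
$$\phi(T)(\det T)^{-b}=(-1)^{a(a-1)/2}\prod_i(\Pi\eta_i,\eta_i)\prod_{i<j}|t_i-t_j|^2.$$
This continuous function has constant sign and is not identically zero. Its integral does not vanish, which contradicts (\ref{boson}).

When $a=b$, the same argument applies to $\nu$. Since $F_\nu=1/F_\mu$, the only change is a sign in (\ref{logder}).
\end{proof}

\begin{remark}\rm
a) Let $W_k=R_{s'}\star R_{s''}$, with $k<r$, and let $u',u''$ be the vectors associated with $s',s''$ in the definition of $\Xi$. If $n_i$ counts the nonzero numbers among the $u'_j$ and $u''_j$ with $j<i$, then $u_i'+u_i''=(k-n_i)d/2$. Hence $u_i'=u_i''=0$ for $i>k$, and the core rank is at most $k$. For every $k\geq5$ and $r>k$, Theorem \ref{example} goes beyond all these factorizations.

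b) The first case of Theorem \ref{prime} is easily written out. Let $\mathbb K=\mathbb R$, $a=b=2$ and $r\geq5$. Let $A=(\xi,\eta)$ have a density proportional to
$$\big|(\xi_1+i\xi_2)(\eta_3+i\eta_4)-(\xi_3+i\xi_4)(\eta_1+i\eta_2)\big|^2$$
with respect to the standard Gaussian law on $\mathbb R^{r\times2}$. Let $B$ be independent of $A$, with first four rows $(\beta_1,\beta_2)$, $(\beta_2,-\beta_1)$, $(\beta_3,\beta_4)$, $(\beta_4,-\beta_3)$. Here the $\beta_i$ are centered Gaussian with variance $\half$, the other entries of $B$ are standard Gaussian, and all these variables are independent. Then $AA^T+BB^T$ is Wishart with four degrees of freedom, and both terms are indecomposable.
\end{remark}

\end{document}
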